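# Sift: Exact network fault localization up to the identifiability limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Silently lossy links must be located from end-to-end packet losses. Suppose no two links share more than a $1/\alpha$ fraction of either one's traffic. Harsh, Meng, Agrawal and Godfrey proved that the greedy inference of their system Flock then finds up to $\alpha/2$ failed links, for a restricted range of loss rates. We describe Sift, a one-pass algorithm that finds any $k<\alpha$ failed links, for any gap between good and bad loss rates. No algorithm can handle $k\ge\alpha$. Sift needs only a local condition at each link, which can hold even when a constant fraction of all links fail. A polynomial-time variant needs only $O(\log n)$ packets per link in an $n$-link network when the other parameters are fixed, and this order is optimal. We also determine the sharp threshold of Flock's own greedy search.

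## 1 Introduction

A datacenter link can drop packets without any switch reporting it. Operators therefore rely on *fault localization*, which infers the failed links from the losses seen by end hosts. The difficulty is that a good link also looks lossy when its packets cross failed links elsewhere.

Flock [1] addresses this with a greedy maximum likelihood search. Its main theorem applies to any topology with known paths and $(1/\alpha)$-skewed traffic. It guarantees recovery of at most $\alpha/2$ failures if the good and bad loss rates satisfy $5p_g<p_b<0.05$ and every link carries enough packets. The required number of packets is not quantified. We know of no later improvement.

In this paper, we determine how many failures can be localized in this setting. Our contributions are the following.

- **Optimal failure tolerance.** Sift (§3.1) recovers the failed set whenever $k<\alpha$, for all $p_g<p_b$, with an explicit packet bound. Recovery is impossible in general for $k\ge\alpha$ (§4.2).
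- **A local condition.** The total number of failures is irrelevant as long as each link's *blame* is below 1. In a leaf-spine example, this allows about $n/2$ random failures, where [1] covers $O(\sqrt n)$.
- **Logarithmically many packets.** Sift-SDP (§3.2) needs $O(\log n)$ packets per link, however many links fail. No path has to be used twice.
- **The threshold of greedy search.** Unmodified Flock succeeds for $k<1+\theta(\alpha-1)$, where $\theta=\frac{p_b-p_g}{p_b(1-p_g)}$, and can fail above this value (§4.3). In the range of [1], the threshold exceeds $0.8\alpha$.

## 2 Background and Motivation

### 2.1 Problem setup and goals

There are $n\ge2$ links and $N$ packets. Packet $i$ follows a fixed, known path $P_i$, viewed as a set of at most $L$ links, where $L\ge2$. We write $i\sim l$ if $l\in P_i$. Let $T(l)$ count the packets crossing $l$, let $T(l,j)$ count those crossing both $l$ and $j$, and let $T_{\min}=\min_l T(l)\ge1$.

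**Definition 1** ([1]). For $\alpha>1$, traffic is *$(1/\alpha)$-skewed* if $T(l,j)\le T(l)/\alpha$ for all distinct links $l,j$.

An unknown set $H^*$ of $k$ links has failed, and the other links are *good*. A packet is *exposed* if its path meets $H^*$, and *clean* otherwise. We observe independent bits $b_i$, where $b_i=1$ means that packet $i$ was lost. Let $p_i=\Pr[b_i=1]$. Given $0\le p_g<p_b\le1$, we consider two models.

**Link model:** Link $l$ drops packets independently with unknown probability $q_l$, so $p_i=1-\prod_{l\in P_i}(1-q_l)$. Failed links have $q_l\ge p_b$. The good links of any one path together drop a packet with probability at most $p_g$. This covers the setting of [1], whose proof takes $p_g$ to be at least $L$ times the largest good-link rate.

**Separated model:** We assume only that $p_i\le p_g$ for clean packets and $p_i\ge p_b$ for exposed packets. Rates may otherwise vary from packet to packet. This contains the link model.

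The goal is to output exactly $H^*$ with probability at least $1-\delta$, where $0<\delta\le1/2$. Throughout,

$$\gamma=\frac{p_b-p_g}{3},\qquad \tau=p_g+\gamma,\qquad \nu=p_b-\gamma,\qquad \omega=\ln\frac{2n}{\delta},\qquad x^+=\max(x,0).$$

### 2.2 Existing approaches

**Greedy likelihood search:** For $0<p_g<p_b<1$, Flock scores a set of links $H$ by

$$LL(H)=\lambda_0\sum_{i:\,P_i\cap H\ne\emptyset}(b_i-\mu)-c|H|,\qquad \lambda_0=\ln\frac{p_b(1-p_g)}{p_g(1-p_b)},\qquad \mu=\frac1{\lambda_0}\ln\frac{1-p_g}{1-p_b}.$$

Here $c\ge0$ comes from an optional prior. We have $p_g<\mu<p_b$, because $\lambda_0(\mu-p_g)$ and $\lambda_0(p_b-\mu)$ are Kullback–Leibler divergences. Starting from $H=\emptyset$, Flock adds the link with the largest gain until no gain is positive.

**Group testing:** If each path's status were known, one could clear every link that lies on a clean path. This works for $k<\alpha$ by the classical overlap argument of Kautz and Singleton [2]. However, learning each status takes many packets on every *path*. Noisy group testing instead thresholds the fraction of positive tests at each item [3]. That fails under unequal loss rates: a good link next to a black hole can lose more packets than a mildly failed link.

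**Summary:** We need to pool evidence across paths without being misled by unequal rates.

## 3 Sift Design

Both algorithms take $p_g$, $p_b$, $\delta$ and a slack parameter $0<\epsilon\le1/2$. Neither needs $k$.

### 3.1 One-pass inference

**Intuition:** Sift tries to prove each link good. If $l$ has failed, every packet through $l$ is lost with probability at least $p_b$. So no rule for selecting these packets before seeing their fate can find a loss rate below $\nu$, except by chance. If $l$ is good, selecting the packets that avoid $H^*$ does find such a rate. Sift learns a selection rule online, with multiplicative updates in the style of Winnow [4].

**Formalization:** Let $\lambda=\gamma/p_b$ and $\eta=\epsilon\lambda/8$. For each link $l$ separately, set $S=0$ and $z_j=1/n$ for all $j\ne l$. Then, for each packet $i\sim l$ in order:

1. Compute $s_i=\sum_{j\in P_i\setminus\{l\}}z_j$.
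2. Add $(1-s_i)^+(\nu-b_i)$ to $S$.
3. Let $g_i=b_i-\nu$ if $s_i<1$, and $g_i=-\gamma$ otherwise.
4. Multiply $z_j$ by $1+\eta g_i$ for every $j\in P_i\setminus\{l\}$.

Link $l$ is *cleared* if its final $S$ is at least $\omega/\lambda$. Sift outputs the links that are not cleared.

In the link model, per-flow loss counts suffice as input. The packets of a flow are identically distributed, so placing its losses in uniformly random positions reproduces the law of the $b_i$.

### 3.2 Joint inference

**Intuition:** In Sift, every link learns about its failed neighbors on its own. Sift-SDP shares this work through one positive semidefinite matrix $W$, a relaxation of $z^*z^{*\top}$, where $z^*$ is the indicator vector of $H^*$. Its update has two parts. The first is a fractional test of each link, which is accurate near the true solution. The second cancels the errors that the first makes far from it.

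**Formalization:** For a symmetric $n\times n$ matrix $W$, put $z_l=W_{ll}$. For $l\in P_i$, define the affine functions

$$v_{il}(W)=1-\sum_{j\in P_i\setminus\{l\}}z_j,\qquad u_{il}(W)=1-z_l-\sum_{j\in P_i\setminus\{l\}}(z_j-W_{lj}).$$

Let $\mathcal K$ be the set of $W$ such that, for all $l\ne j$,

$$W\succeq zz^\top,\qquad W_{lj}\le z_j,\qquad \sum_{i\sim l}v_{il}\ge\epsilon T(l),\qquad \sum_{i\sim l}u_{il}\ge\epsilon T(l)(1-z_l).\tag{1}$$

This set is convex (take a Schur complement) and contains $0$. On $\mathcal K$ we have $z_l\in[0,1]$, $|W_{lj}|\le1$ and $u_{il},v_{il}\le1$.

Let $\Lambda=\gamma^{-2}\epsilon^{-3}$. Define $G(W)$ as the gradient, in the Frobenius inner product, of the affine function

$$X\mapsto\sum_i(b_i-\tau)\sum_{l\in P_i}\Big[v_{il}(W)^+X_{ll}-\Lambda\,u_{il}(W)^+u_{il}(X)\Big].$$

Each $u_{il}$ involves at most $2L$ entries, so $\|G(W)\|_F\le B:=3\Lambda NL^2$ on $\mathcal K$.

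Sift-SDP starts at $W_1=0$. It takes $W_{t+1}$ to be a point of $\mathcal K$ within Frobenius distance $1/(2nB^2)$ of the projection of $W_t+G(W_t)/B^2$ onto $\mathcal K$. With $R=\lceil4n^2B^2\rceil$, it outputs the links whose average $z_l$ over $W_1,\dots,W_R$ exceeds $1/2$.

## 4 Sift: Analysis

### 4.1 Runtime analysis

Sift stores a weight only once it is touched. It uses $O(n+NL^2)$ arithmetic and dictionary operations.

For rational parameters, Sift-SDP runs in time polynomial in $n$, $N$, $1/\gamma$, $1/\epsilon$ and their encoding length. Indeed, $\mathcal K$ is bounded and has an efficient separation oracle. It contains a ball of inverse-polynomial radius around $x(1-x)I+x^2\mathbf 1\mathbf 1^\top$, where $x=1/(4L)$. The ellipsoid method [5] therefore computes each approximate projection in polynomial time.

### 4.2 Accuracy analysis

The following quantity formalizes the blame discussed informally in [1].

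**Definition 2.** The *blame* of link $l$ is $\beta(l)=\sum_{j\in H^*\setminus\{l\}}T(l,j)/T(l)$. We write $k_l$ for the number of nonzero terms in this sum.

**Theorem 1.** *In the separated model, on any topology, suppose that $\beta(l)\le1-\epsilon$ for every link $l$.*

*(a) Sift returns $H^*$ with probability at least $1-\delta$ if every good link $l$ satisfies*
$$T(l)\ge\frac{22\,(k_l+1)\,p_b}{\epsilon^2\gamma^2}\ln\frac{2n}\delta.$$

*(b) Sift-SDP returns $H^*$ with probability at least $1-\delta$ if*
$$T_{\min}\ge\frac{2^{14}L^6}{\epsilon^8\gamma^6}\ln\frac{2n}\delta.$$

Proofs are in the appendix. Under $(1/\alpha)$-skewed traffic, $\beta(l)\le k/\alpha$. So Theorem 1 covers **every $k<\alpha$**, with $\epsilon=\min\{1/2,\ 1-(\lceil\alpha\rceil-1)/\alpha\}$. When failures are spread out, it covers many more.

**Corollary 1.** *Suppose traffic is $(1/\alpha)$-skewed with $\alpha\ge20\ln(n/\delta)$, and links fail independently with probability at most $1/(2(L-1))$. Then, with probability at least $1-\delta$, the blame condition of Theorem 1 holds with $\epsilon=1/4$.*

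*Proof.* We have $\sum_{j\ne l}T(l,j)\le(L-1)T(l)$. So $\alpha\beta(l)$ is a sum of independent $[0,1]$ variables with total mean at most $\alpha/2$. By the Chernoff bound, it exceeds $3\alpha/4$ with probability at most $e^{-\alpha/20}\le\delta/n$. A union bound over links finishes the proof. ∎

For example, take $a$ spines and $a+1$ leaves, with all-to-all leaf traffic spread evenly. There are $n=2a(a+1)$ directed links, with $L=2$ and $\alpha=a$. For large $a$, each link may fail with probability $1/2$. The guarantee of [1] stops at $a/2$ failures.

**Theorem 2.** *The following hold for every algorithm, already in the link model with $L=2$.*

*(a) For every integer $k\ge\alpha$ there is $(1/\alpha)$-skewed traffic, with $T_{\min}$ arbitrarily large, and a set of $k$ failures on which the algorithm errs with probability at least $1/2$. All blames in this instance are at most $1$.*

*(b) Let $p_b\le1/2$, let $n$ be even and let $T$ and $\epsilon T$ be positive integers. Suppose the algorithm succeeds with probability at least $1-\delta$ whenever all links have $T(l)=T$, $\beta(l)\le1-\epsilon$ and $k_l\le1$. Then*
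$$T\ge\frac{p_b}{36\,\epsilon\gamma^2}\ln\frac n{16\delta}.$$

Thus neither $k<\alpha$ nor $\beta(l)<1$ can be relaxed to a weak inequality, and the logarithm in Theorem 1 is necessary. For fixed $\epsilon$ and bounded $k_l$, Sift also has the optimal dependence on the loss rates when $p_b\le1/2$.

### 4.3 The threshold of greedy search

**Theorem 3.** *Consider the link model with $0<p_g<p_b<1$ and $(1/\alpha)$-skewed traffic. Let*
$$\theta=\frac{p_b-p_g}{p_b(1-p_g)}\in(0,1),\qquad \chi=1+\theta(\alpha-1)-k.$$

*(a) Suppose $\chi>0$, and let $\zeta=\frac13\min\{\mu-p_g,\ p_b-\mu,\ p_b(1-p_g)\chi/\alpha\}$. Flock returns $H^*$ with probability at least $1-\delta$ if*
$$T_{\min}\ge\frac\alpha\chi\Big(\frac{k+\omega}{2\zeta^2}+\frac c{\lambda_0\zeta}\Big).$$

*(b) If $\chi<0$ and $k\le\alpha$, there are instances on which Flock errs with probability tending to $1$ as $T_{\min}\to\infty$.*

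Intuitively, a good link adds its own background loss to the blame it receives. This costs greedy search a $1-\theta$ fraction of the possible range, which Sift recovers.

## 5 Related work

007 [6] proves a guarantee for link voting in Clos networks under random traffic. NetBouncer [7] proves identifiability for its own probing plan. D-Pingmesh [8] applies greedy likelihood search to paths that change during measurement. The ambiguity behind Theorem 2(a) is familiar in loss tomography [9]. Our proof of Theorem 3(a) keeps the induction of [1], which deletes explained packets, and replaces its comparison of gains with a tight one.

The separated model is a disjunction observed under a form of Massart noise. Running an online learner on losses reweighted by its current hypothesis is an idea from the study of Massart halfspaces [10, 11, 12]. Those results bound the classification error by roughly the noise ceiling, which does not identify $H^*$. We use the blame condition and a martingale test to obtain exact recovery.

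The constraints (1) are a lift in the style of Lovász and Schrijver [13]. Controlling noise uniformly over a semidefinite set is standard in community detection [14]. The iteration in §3.2 is online gradient ascent [15].

## 6 Conclusion

Under $(1/\alpha)$-skewed traffic, any $k<\alpha$ failures can be localized efficiently, and this is the limit. Like the theorem of [1], our results assume known paths. We have not evaluated the algorithms experimentally, and the bound for Sift-SDP is far from practical. Unknown ECMP paths and the best dependence on $\epsilon$ remain open.

## A Proofs

### A.1 Proof of Theorem 2

(a) Take a switch with $k$ incoming and $k$ outgoing links. Send equally many packets through each incoming–outgoing pair. This traffic is $(1/k)$-skewed, hence $(1/\alpha)$-skewed.

In one scenario, the incoming links drop at rate $p_b$ and the outgoing links drop nothing. In the other, the roles are exchanged. Every blame is $0$ or $1$. The observations have the same law in both scenarios, so the algorithm errs with probability at least $1/2$ in one of them.

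(b) Take $n/2$ disjoint pairs $(l,j)$ of consecutive links. The two links of a pair share $(1-\epsilon)T$ packets, and each carries $\epsilon T$ further packets alone. Set $q_j=1$, and choose $q_l\in\{p_g,p_b\}$ by independent fair coins. Only the $\epsilon T$ private packets of $l$ depend on its coin.

Let $h=1-\sqrt{p_gp_b}-\sqrt{(1-p_g)(1-p_b)}$. Then

$$h=\tfrac12\big(\sqrt{p_b}-\sqrt{p_g}\big)^2+\tfrac12\big(\sqrt{1-p_g}-\sqrt{1-p_b}\big)^2\le\frac{(p_b-p_g)^2}{p_b}\le\frac12.$$

For any two distributions, Cauchy–Schwarz gives $\sum\min(P,Q)\ge\frac12(\sum\sqrt{PQ})^2$. So the best guess of one coin errs with probability

$$e_0\ge\tfrac14(1-h)^{2\epsilon T}\ge\tfrac14e^{-4h\epsilon T}.$$

The pairs are independent, so $1-\delta\le(1-e_0)^{n/2}$. Since $\delta\le1/2$, this forces $e_0\le4\delta/n$. Hence $4h\epsilon T\ge\ln(n/(16\delta))$, and $h\le9\gamma^2/p_b$ gives the claim. ∎

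### A.2 Proof of Theorem 1(a)

**Lemma 1.** *Let $0\le x\le\lambda$. If packet $i$ is exposed, then $\mathbb E e^{x(\tau-b_i)}\le\mathbb Ee^{x(\nu-b_i)}\le1$. If it is clean, then $\mathbb Ee^{x(b_i-\tau)}\le1$.*

*Proof.* Note that $\lambda\le1/3$. For an exposed packet, $1-e^{-x}\ge x-x^2/2$ gives $\mathbb Ee^{x(\nu-b_i)}\le\exp(-\gamma x+p_bx^2/2)\le1$. For a clean packet, $e^x-1\le x+x^2$ gives $\mathbb Ee^{x(b_i-\tau)}\le\exp(-\gamma x+p_gx^2)\le1$. ∎

We show that each link $l$ is misclassified with probability at most $e^{-\omega}$. A union bound then proves the theorem. Observe that $s_i$ depends only on earlier packets.

**Failed links:** All packets through $l$ are exposed. Lemma 1 with $x=\lambda(1-s_i)^+$ shows that $e^{\lambda S}$ is a supermartingale. By Markov's inequality, $\Pr[S\ge\omega/\lambda]\le e^{-\omega}$.

**Good links:** Put $T=T(l)$ and $\kappa=k_l+1$. Let $J$ be the set of the $k_l$ failed links that share a packet with $l$, and let $m_i=|P_i\cap J|$. Sums over $i$ range over $i\sim l$. The blame condition says that $\sum_i m_i\le(1-\epsilon)T$.

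Consider the potential

$$\Phi=\sum_{j\ne l}z_j-\sum_{j\in J}\ln z_j.$$

It is always nonnegative, and it starts at no more than $1+k_l\ln n\le\kappa\omega$. Packet $i$ changes it by $\eta g_is_i-m_i\ln(1+\eta g_i)$. Checking the cases $s_i<1$ and $s_i\ge1$ gives

$$g_is_i\le g_i+(1-s_i)^+(\nu-b_i).$$

Also, $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Summing over packets, with $V=\sum_im_ig_i^2$, we get

$$S\ge\sum_i(m_i-1)g_i-\eta V-\kappa\omega/\eta.\tag{2}$$

We first bound $V$. A weight grows only when $s_i<1$, so all weights stay below $2$. Hence

$$\eta\sum_im_ig_i-\eta^2V\le\sum_im_i\ln(1+\eta g_i)\le k_l\ln(2n)\le\kappa\omega.$$

Since $-p_b\le g_i\le1$, we have $g_i^2\le|g_i|\le g_i+2p_b$. Therefore $V\le\kappa\omega/\eta+\eta V+2p_bT$. As $\eta\le1/2$,

$$\eta V\le2\kappa\omega+4\eta p_bT=2\kappa\omega+\epsilon\gamma T/2.\tag{3}$$

Next, let $I_i$ be the indicator of $s_i<1$, so that $g_i=I_i(b_i-\tau)-\gamma$. Then

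$$\sum_i(m_i-1)g_i\ge\epsilon\gamma T+Y,\qquad Y=\sum_iI_i(m_i-1)(b_i-\tau).\tag{4}$$

If $m_i=0$, packet $i$ is clean. Otherwise it is exposed and $0\le m_i-1\le\kappa$. In both cases Lemma 1 shows that the $i$th factor of $e^{-\lambda Y/\kappa}$ has conditional mean at most $1$. So $Y\ge-\kappa\omega/\lambda$, except with probability $e^{-\omega}$. In that case (2)–(4) give

$$S\ge\frac{\epsilon\gamma T}2-\kappa\omega\Big(\frac1\lambda+2+\frac8{\epsilon\lambda}\Big)\ge\frac{\epsilon\gamma T}2-\frac{10\kappa\omega}{\epsilon\lambda}\ge\frac\omega\lambda.$$

The last step uses $T\ge22\kappa\omega/(\epsilon^2\gamma\lambda)$. So $l$ is cleared. ∎

### A.3 Proof of Theorem 1(b)

Let $W^*=z^*z^{*\top}$ and $u^*_{il}=u_{il}(W^*)=(1-z_l^*)\,v_{il}(W^*)$. Since $\sum_{i\sim l}v_{il}(W^*)=(1-\beta(l))T(l)$, we have $W^*\in\mathcal K$. Moreover, $u^*_{il}=1$ on clean packets and $2-L\le u^*_{il}\le0$ on exposed packets.

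For $W\in\mathcal K$, let $d_l=|z_l-z_l^*|$ and $\operatorname{err}(W)=\sum_lT(l)d_l$. By the definition of $G$,

$$\langle G(W),W^*-W\rangle=\sum_i(b_i-\tau)f_i(W),\qquad f_i=\sum_{l\in P_i}\Big[v_{il}^+(z_l^*-z_l)+\Lambda u_{il}^+(u_{il}-u_{il}^*)\Big].$$

We bound the mean of this sum from below, and then bound its fluctuation uniformly in $W$.

**Lemma 2.** *For all $W\in\mathcal K$, we have $\sum_i(p_i-\tau)f_i(W)\ge\frac{\epsilon\gamma}2\operatorname{err}(W)$.*

*Proof.* Consider first the terms containing $\Lambda$. Each product $(p_i-\tau)u_{il}^+(u_{il}-u^*_{il})$ is nonnegative. On a clean packet, this is because $p_i<\tau$ and $u_{il}\le1=u^*_{il}$. On an exposed packet, it is because $p_i-\tau\ge\gamma$ and $u^*_{il}\le0$. Keep only the terms of failed links, for which $u^*_{il}=0$. By Cauchy–Schwarz and (1), they total at least

$$\Lambda\gamma\sum_{j\in H^*}\sum_{i\sim j}(u_{ij}^+)^2\ge\Lambda\gamma\epsilon^2\sum_{j\in H^*}T(j)d_j^2=\frac1{\epsilon\gamma}\sum_{j\in H^*}T(j)d_j^2.\tag{5}$$

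Now consider the other terms. By (1), a failed link $j$ contributes $d_j\sum_{i\sim j}(p_i-\tau)v_{ij}^+\ge\epsilon\gamma T(j)d_j$.

A good link $l$ contributes $d_l\sum_{i\sim l}(\tau-p_i)v_{il}^+$. Here $\tau-p_i\ge\gamma$ on clean packets and $\tau-p_i\ge\gamma-1$ on exposed ones. If $P_i$ contains the failed link $j$, then $v_{il}^+\le1-z_j=d_j$. So the terms without $\Lambda$ total at least $\epsilon\gamma\operatorname{err}(W)-C$, where

$$C=\sum_{l\notin H^*}\sum_{j\in H^*}T(l,j)\,d_ld_j.$$

We have $d_j\le\epsilon\gamma/2+d_j^2/(2\epsilon\gamma)$. For good $l$, the blame condition gives $\sum_{j\in H^*}T(l,j)\le T(l)$. For failed $j$, the third constraint in (1) gives $\sum_{l\notin H^*}T(l,j)d_l\le T(j)$. Hence

$$C\le\frac{\epsilon\gamma}2\operatorname{err}(W)+\frac1{2\epsilon\gamma}\sum_{j\in H^*}T(j)d_j^2.$$

Adding (5) proves the lemma. ∎

Define

$$E(W)=(W-zz^\top)+(z-z^*)(z-z^*)^\top=W-zz^{*\top}-z^*z^\top+z^*z^{*\top}.$$

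Then $E(W)\succeq0$, its diagonal entries are the $d_l$, and $E(W^*)=0$. Let $E_i(W)$ be its principal submatrix on $P_i$, and put $A=4\Lambda L^{5/2}$.

**Lemma 3.** *For $W,W'\in\mathcal K$, we have $|f_i(W)-f_i(W')|\le A\,\|E_i(W)-E_i(W')\|_F$.*

*Proof.* Let $\Delta$ denote the difference between $W$ and $W'$, and let $F=\|\Delta E_i\|_F$. All indices range over $P_i$. Since $|\Delta z_l|=|\Delta E_{ll}|$, we have $\sum_l|\Delta z_l|\le\sqrt LF$. Each term $v_{il}^+(z_l^*-z_l)$ changes by at most this amount.

Next,

$$\Delta u_{il}=-\Delta z_l+\sum_{j\ne l}\big(\Delta E_{lj}+z_j^*\Delta z_l-(1-z_l^*)\Delta z_j\big).$$

So $\sum_l|\Delta u_{il}|\le2L^{3/2}F+LF\le3L^{3/2}F$. The map $u\mapsto u^+(u-u_{il}^*)$ is $L$-Lipschitz on $(-\infty,1]$. The total change is thus at most $(L^{3/2}+3\Lambda L^{5/2})F\le AF$. ∎

**Lemma 4.** *With probability at least $1-\delta$, every $W\in\mathcal K$ satisfies*
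$$\sum_i(p_i-b_i)f_i(W)\le\frac{\epsilon\gamma}4\Big(\operatorname{err}(W)+\frac{T_{\min}}4\Big).$$

*Proof.* We use three published facts. All $\sigma$'s below are independent uniform signs.

- **Contraction** [16, Theorem 3]. Suppose $|\psi_i(s)-\psi_i(s')|\le\|\phi_i(s)-\phi_i(s')\|_2$ for all $s,s'$ in a countable set. Then $\mathbb E\sup_s\sum_i\sigma_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,a}\sigma_{ia}\phi_i(s)_a$.
- **Matrix series** [17, Theorem 4.1.1]. For fixed real $n\times n$ matrices $M_a$, we have $\mathbb E\|\sum_a\sigma_aM_a\|\le\sqrt{2v\ln(2n)}$. Here $\|\cdot\|$ is the operator norm and $v=\max\{\|\sum_aM_aM_a^\top\|,\|\sum_aM_a^\top M_a\|\}$.
- **Convex concentration** [18, Theorem 6.10]. A convex function of independent $[0,1]$ variables, with Euclidean Lipschitz constant $D$, exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2D^2)}$.

The hypothesis of the theorem reads $T_{\min}\ge1024A^2L\omega/(\epsilon\gamma)^2$. For $r>0$, let

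$$Z_r=\sup\Big\{\sum_i(p_i-b_i)f_i(W):W\in\mathcal K,\ \operatorname{err}(W)\le r\Big\}.$$

By continuity, the supremum may be taken over a countable dense subset.

Let $b'$ be an independent copy of $b$. Symmetrization gives $\mathbb EZ_r\le\mathbb E\sup_W\sum_i\sigma_i|b_i-b_i'|f_i(W)$. Condition on $b,b'$ and apply contraction with Lemma 3:

$$\mathbb EZ_r\le\sqrt2A\;\mathbb E\sup_W\sum_i\sum_{l,j\in P_i}\sigma_{ilj}E(W)_{lj}.$$

The inner sum equals $\langle M,\tilde E\rangle$, where

$$M=\sum_i\sum_{l,j\in P_i}\frac{\sigma_{ilj}\,e_le_j^\top}{\sqrt{T(l)T(j)}},\qquad \tilde E_{lj}=\sqrt{T(l)T(j)}\,E(W)_{lj}.$$

The matrix $\tilde E$ is positive semidefinite with trace $\operatorname{err}(W)\le r$, so $\langle M,\tilde E\rangle\le r\|M\|$. Both variance matrices of $M$ are diagonal, with entries $\sum_{i\sim l}\sum_{j\in P_i}1/(T(l)T(j))\le L/T_{\min}$. Therefore

$$\mathbb EZ_r\le2Ar\sqrt{L\omega/T_{\min}}\le\epsilon\gamma r/16.$$

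Since $f_i(W^*)=0$, Lemma 3 gives $|f_i(W)|\le A\operatorname{tr}E_i(W)=A\sum_{l\in P_i}d_l$. So $\sum_if_i(W)^2\le A^2Lr$ when $\operatorname{err}(W)\le r$. Thus $Z_r$ is a convex function of $b$ with Lipschitz constant $A\sqrt{Lr}$, and

$$\Pr[Z_r>\epsilon\gamma r/8]\le\exp\Big(-\frac{\epsilon^2\gamma^2r}{512A^2L}\Big).$$

For $r_s=2^{s-1}T_{\min}$, where $s=0,1,\dots$, this is at most $e^{-2^s\omega}$. These probabilities sum to at most $\delta$. Finally, every $W$ has an $s$ with $\operatorname{err}(W)\le r_s\le2\operatorname{err}(W)+T_{\min}/2$, which gives the stated bound. ∎

**Convergence:** Let $\Gamma_t=\langle G(W_t),W^*-W_t\rangle$. On the event of Lemma 4, Lemma 2 gives

$$\Gamma_t\ge\frac{\epsilon\gamma}4\Big(\operatorname{err}(W_t)-\frac{T_{\min}}4\Big)\quad\text{for all }t.$$

Exact projection onto $\mathcal K$ does not increase the distance to $W^*$. Since $\mathcal K$ has diameter at most $2n$, the approximation adds at most $2/B^2$ to the squared distance. Hence

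$$\|W_{t+1}-W^*\|_F^2\le\|W_t-W^*\|_F^2+(3-2\Gamma_t)/B^2.$$

Summing over $t\le R$ gives $\frac1R\sum_t\Gamma_t\le2$. Therefore

$$\frac1R\sum_t\operatorname{err}(W_t)\le\frac{T_{\min}}4+\frac8{\epsilon\gamma}<\frac{T_{\min}}2.$$

So the average of every $z_l$ is at distance less than $1/2$ from $z_l^*$, and rounding returns $H^*$. ∎

### A.4 Proof of Theorem 3

(a) For $H\subseteq H^*$, call a packet *residual* if its path avoids $H$. In this part, $T'$ counts residual packets, and sums over $i$ range over residual packets. Adding $l\notin H$ changes the score by $\lambda_0g(l)-c$, where $g(l)=\sum_{i\sim l}(b_i-\mu)$.

Put $a=\alpha-|H|$. Skewness and $\chi\le\alpha-k$ give

$$T'(l)\ge\frac a\alpha T(l)\ge\frac\chi\alpha T_{\min}.\tag{6}$$

Apply Hoeffding's inequality to each of the at most $n2^k$ pairs $(H,l)$. With probability at least $1-\delta$, all of them satisfy

$$\Big|g(l)-\sum_{i\sim l}(p_i-\mu)\Big|\le\zeta T'(l).\tag{7}$$

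Assume (7). We show by induction that Flock adds only failed links.

**Greedy step:** Let $J=H^*\setminus H$ have size $r\ge1$. Every $j\in J$ has $g(j)\ge2\zeta T'(j)>c/\lambda_0$, so Flock does not stop. It remains to show that each good link $l$ has a smaller gain than some $j\in J$.

By (6) and skewness, $T'(l,j)\le\min\{T'(l),T'(j)\}/a$. So at least $(a-1)T'(l,j)$ residual packets cross $j$ but not $l$. Each of them has $p_i\ge q_j>\mu+\zeta$. By (7),

$$g(j)\ge\sum_{i\sim l,\ i\sim j}\big[p_i-\mu+(a-1)(q_j-\mu)-a\zeta\big].$$

Let $m_i=|P_i\cap J|$ and $Q_i=\sum_{j\in P_i\cap J}q_j$. Let $x=\frac a{rT'(l)}\sum_{i\sim l}m_i$, which lies in $[0,1]$. Average over $j\in J$ and apply (7) to $l$:

$$\frac1r\sum_{j\in J}g(j)-g(l)\ge\sum_{i\sim l}\phi_i-2\zeta T'(l),\qquad \phi_i=\frac{a-1}r(Q_i-m_i\mu)-\Big(1-\frac{m_i}r\Big)(p_i-\mu).\tag{8}$$

In the link model, $p_i\le p_g+(1-p_g)Q_i$. Since $m_i\le r$, we may substitute this bound to get

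$$\phi_i\ge(\mu-p_g)\Big(1-\frac{am_i}r\Big)+\frac1r\Big[(a-1)(Q_i-m_ip_g)-(r-m_i)(1-p_g)Q_i\Big].$$

The square bracket vanishes if $m_i=0$. If $m_i\ge1$, then $Q_i\ge m_ip_b$ gives $Q_i-m_ip_g\ge\theta(1-p_g)Q_i$. Also, $\theta(a-1)-(r-1)=\chi+(1-\theta)|H|\ge\chi$. So in both cases the bracket is at least $p_b(1-p_g)\chi m_i$. Summing,

$$\sum_{i\sim l}\phi_i\ge T'(l)\Big[(1-x)(\mu-p_g)+x\,\frac{p_b(1-p_g)\chi}a\Big]\ge3\zeta T'(l).$$

By (8), some $j\in J$ has $g(j)>g(l)$.

**Termination:** Once $H=H^*$, all residual packets are clean. Then $g(l)\le(p_g-\mu+\zeta)T'(l)<0$ for every remaining link, so Flock stops.

(b) Let a good link $l$ with $q_l=p_g$ enter a switch, and let $k$ failed links with rate $p_b$ leave it. Each failed link shares $\lfloor T/\alpha\rfloor$ packets with $l$, which is possible because $k\le\alpha$. Add single-link packets until every link carries $T$. This traffic is $(1/\alpha)$-skewed.

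In the first iteration, as $T\to\infty$, the law of large numbers gives, for each failed $j$,

$$\frac{g(l)}T\to p_g+\frac{k\,p_b(1-p_g)}\alpha-\mu,\qquad \frac{g(j)}T\to p_b+\frac{p_g(1-p_b)}\alpha-\mu>0.$$

The first limit exceeds the second by $-p_b(1-p_g)\chi/\alpha>0$. So with probability tending to $1$, Flock adds the good link $l$ first. It never removes a link, so its output is wrong. ∎
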